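# Exact Minimax Risk in the Prohorov Metric for the Distribution of Random Parameters in Parabolic Systems with Application to the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asserian, Luczak and Rosen proved, assuming identifiability, that the least squares estimator of the distribution of random parameters in a discrete-time dynamical system is consistent in the Prohorov metric. We remove this assumption and make the theorem quantitative. In general, the estimator converges almost surely to the identified set. For abstract parabolic systems, its mean squared prediction error from $n$ sampling times is $O((\log n)^2/n)$, whatever the dimension of the parameter. For the transdermal alcohol model, we show that the data determine exactly one object, the gain-weighted distribution of the diffusivity. If the diffusivity lies in $[\alpha,\beta]$, the minimax Prohorov risk for this measure under Gaussian noise is asymptotic to
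$$\frac{\beta^2-\alpha^2}{\beta}\,\mathbf K\!\left(\frac{\alpha}{\beta}\right)\frac{\log\log n}{\log n},$$
where $\mathbf K$ is the complete elliptic integral of the first kind. Least squares attains this risk within a factor of two, and an explicit smoothing of it attains the exact constant.

**Keywords:** Nonparametric estimation · Prohorov metric · Least squares estimation · Identifiability · Minimax risk · Random partial differential equations · Alcohol biosensor

## 1 Introduction

A transdermal biosensor records the ethanol that reaches the surface of the skin. Its reading, the transdermal alcohol concentration (TAC), is a delayed and smoothed version of the blood or breath alcohol concentration (BrAC). The delay and the smoothing vary with the wearer, the device and the environment. Population models describe this variation by making the coefficients of a diffusion equation random. The distribution of the coefficients must then be learned from paired BrAC and TAC records.

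The model studied in [3, 19] is
$$
\begin{aligned}
&x_t=q_1x_{\eta\eta}\quad(0<\eta<1,\ t>0),\qquad x(0,\cdot)=0,\\
&q_1x_\eta(t,0)=x(t,0),\qquad q_1x_\eta(t,1)=q_2u(t),\qquad y(t)=x(t,0).
\end{aligned}\tag{1}
$$
Here $u$ is BrAC, $y$ is TAC, $q_1$ is a diffusivity and $q_2$ is a gain. The vector $\mathbf q=(q_1,q_2)$ has an unknown distribution $P_0$. The mean of $y$ is observed with noise at $n$ times in a fixed interval.

Sirlanci, Luczak and Rosen [19] fit a parametric family to $P_0$. For a nonrandom parameter, asymptotic normality is established in [2]. The nonparametric approach is due to Banks and his coauthors [5, 6]; see also [8]. Asserian, Luczak and Rosen [3] extended it to discrete-time systems with several subjects, and they treat a mixed effects model in [4]. The main theorem of [3], Theorem 3 there, states that the least squares estimator converges almost surely to $P_0$ in the Prohorov metric. It assumes that $P_0$ is the only distribution with the given mean output (assumption A5). That assumption is not verified for (1), and no rate is given. We know of no later work that settles either question.

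We settle both. For $q_1\in[\alpha,\beta]\subset(0,\infty)$, the mean output of (1) determines the measure $\nu_P(E)=\int q_2\mathbf 1_E(q_1)\,dP$ and nothing more. Thus A5 holds when the gain is known, and it fails, apart from two extreme cases, when the gain is random. Our main result, Theorem 14, shows that for Gaussian errors and, for example, any nonzero piecewise polynomial input,
$$
\inf_{\tilde\nu}\sup_{P_0}E\,\rho(\tilde\nu,\nu_{P_0})
=\frac{\beta^2-\alpha^2}{\beta}\,\mathbf K\!\left(\frac{\alpha}{\beta}\right)\frac{\log\log n+O(\log\log\log n)}{\log n},\tag{2}
$$
where $\rho$ is the Prohorov metric. Least squares attains (2) within a factor of two, and attains it exactly after smoothing. The upper bounds need only finite error variance. They also hold almost surely, and they apply to the fully discretized estimator.

Several of our tools have precedents. Logarithmic Wasserstein rates are familiar from deconvolution [9]. Recovery from noisy Chebyshev moments is studied in [16], and stability of the truncated Laplace transform in [14]. Lower bounds by moment matching and duality go back to [15]. The scale $(\log D)/D$ for polynomials of degree $D$ occurs in smoothing inequalities [7]. It occurs with an exact constant in the work of Eremenko and Yuditskii [10] on approximating $\operatorname{sgn}x$, which suggested Lemma 6. Conformal transplantation of polynomials is classical; see [12]. The main new step is a stability estimate for (1), given in Lemma 9 and Proposition 12. Its exponential rate matches exactly the limit imposed by the analyticity of the output in $q_1$.

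The paper is organized as follows. Section 2 defines the model and the estimator. Section 3 proves consistency without identifiability, and Section 4 treats discretization. Section 5 gives a prediction bound and a minimax lower bound for abstract parabolic systems. Section 6 proves (2), and Section 7 discusses its scope.

## 2 The Mathematical Model

Let $Q$ be a metric space and $\mathcal P(Q)$ its set of Borel probability measures. For finite positive measures, the Prohorov metric is
$$\rho(\nu,\nu')=\inf\{\epsilon>0:\ \nu(E)\le\nu'(E^\epsilon)+\epsilon,\ \ \nu'(E)\le\nu(E^\epsilon)+\epsilon\ \text{ for all Borel }E\},$$
where $E^\epsilon$ is the open $\epsilon$-neighborhood of $E$. We write $\|\mu\|$ for the total variation norm of a signed measure, so that $\rho(\nu,\nu')\le\|\nu-\nu'\|$.

Fix $T>0$ and the number $m$ of subjects or episodes. Put $\tau=T/n$ and $t_k=k\tau$. For each $n$, a discrete-time system produces real outputs $y_{k,i}(\mathbf q)$ that are continuous in $\mathbf q\in Q$. We observe
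$$Y_{k,i}=\bar y_{k,i}(P_0)+e_{k,i},\qquad \bar y_{k,i}(P)=\int_Qy_{k,i}\,dP,\qquad 1\le k\le n,\ 1\le i\le m.\tag{3}$$
Let $\langle v,w\rangle_n=(mn)^{-1}\sum_{k,i}v_{k,i}w_{k,i}$, with norm $\|\cdot\|_n$. In these expressions an $m$-tuple of functions on $[0,T]$ stands for its values at the $t_k$. Set
$$J_n(P)=\sum_{k,i}\big(Y_{k,i}-\bar y_{k,i}(P)\big)^2,\qquad \bar e_n=\frac1{mn}\sum_{k,i}|e_{k,i}|,\qquad S_n=\max_{i\le m,\,k\le n}\Big|\sum_{l\le k}e_{l,i}\Big|.$$

A *least squares estimator* is a measurable $\mathcal P(Q)$-valued function $\hat P_n$ of the data such that, for a fixed $C_0\ge0$,
$$J_n(\hat P_n)\le\inf_{P}J_n(P)+C_0(1+\bar e_n).\tag{4}$$
The estimator of [3] has $C_0=0$. The tolerance will absorb discretization and regularization.

Comparing $\hat P_n$ with $P_0$ in (4), we find that $\Delta=\bar y(\hat P_n)-\bar y(P_0)$ satisfies
$$\|\Delta\|_n^2\le2\langle e,\Delta\rangle_n+C_0(1+\bar e_n)/n.\tag{5}$$
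For $f=(f_i)\in C^1[0,T]^m$, summation by parts gives
$$|\langle e,f\rangle_n|\le(1+T)\,\frac{S_n}{n}\,\max_i\|f_i\|_{C^1}.\tag{6}$$

Throughout, $C$ and $c$ are positive constants that may change from line to line. They never depend on $n$, on $P_0$ or on the data.

## 3 Existence and Consistency of the Least Squares Estimator

We use the following assumptions.

**A1.** The errors $e_{k,i}$, $k\ge1$, $1\le i\le m$, are i.i.d. and integrable, with mean zero.

**A2.** $Q$ is compact.

**A3.** There are continuous maps $P\mapsto\bar y_i(\cdot;P)$ from $\mathcal P(Q)$ to $C[0,T]$ such that $\sup_P\max_{k,i}|\bar y_{k,i}(P)-\bar y_i(t_k;P)|\to0$ as $n\to\infty$.

These are weaker than A1–A3 of [3], which require finite variance and exact equality in A3. Assumption A4 of [3] is automatic for equally spaced times. Assumption A5 of [3] says that the *identified set*
$$\mathcal I(P_0)=\{P\in\mathcal P(Q):\ \bar y_i(\cdot;P)=\bar y_i(\cdot;P_0)\text{ for all }i\}$$
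equals $\{P_0\}$. The next theorem therefore contains [3, Theorem 3]. Its proof follows the classical pattern of [13, 17].

**Theorem 1.** *Under A1–A3, least squares estimators exist, and each of them satisfies $\rho(\hat P_n,\mathcal I(P_0))\to0$ almost surely.*

*Proof.* The space $\mathcal P(Q)$ is compact and $J_n$ is jointly continuous in $(Y,P)$. The measurable maximum theorem gives a measurable minimizer.

By the strong law of large numbers, almost surely $S_n/n\to0$ and $\bar e_n\to E|e_{1,1}|$. We work on this event. The differences $\bar y(\cdot;P)-\bar y(\cdot;P_0)$ form a compact subset of $C[0,T]^m$, so for each $\epsilon>0$ they have a finite $\epsilon$-net of $C^1$ functions. By (6) and A3,
$$\limsup_n\ \sup_P|\langle e,\bar y(P)-\bar y(P_0)\rangle_n|\le\epsilon E|e_{1,1}|.$$
Hence $\|\Delta\|_n\to0$ by (5). If a subsequence of $\hat P_n$ converges to $P_*$, then along it
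$$\|\Delta\|_n^2\to\frac1{mT}\sum_i\int_0^T\big(\bar y_i(t;P_*)-\bar y_i(t;P_0)\big)^2dt.$$
So every limit point lies in $\mathcal I(P_0)$, and compactness finishes the proof. ∎

## 4 Approximation and Convergence

In practice, $y_{k,i}$ is replaced by a numerical approximation $y^N_{k,i}$, which gives a criterion $J_n^N$. One minimizes over the set $\mathcal P_M(Q)$ of probability measures on $M$ fixed nodes, possibly adding a penalty. In [3], $N$ and $M$ tend to infinity with $n$ fixed. Here they grow with $n$, subject to the following assumptions.

**B1.** $|y_{k,i}|\le C$ and $|y^N_{k,i}-y_{k,i}|\le C/n$ on $Q$, for all $k,i$.

**B2.** For each $P\in\mathcal P(Q)$ there is $P_M\in\mathcal P_M(Q)$ with $\max_{k,i}|\bar y_{k,i}(P_M)-\bar y_{k,i}(P)|\le C/n$.

**B3.** The penalty satisfies $0\le\operatorname{pen}\le C$.

**Proposition 2.** *Under A2 and B1–B3, every measurable minimizer $\hat P_n$ of $J^N_n+\operatorname{pen}$ over $\mathcal P_M(Q)$ satisfies (4).*

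*Proof.* Each residual is at most $|e_{k,i}|+C$ in absolute value. Changing every fitted value by $O(1/n)$ therefore changes the criterion by at most $\epsilon_n=C(1+\bar e_n)$. Let $P$ minimize $J_n$ and take $P_M$ from B2. Then
$$J_n(\hat P_n)\le J^N_n(\hat P_n)+\epsilon_n\le J^N_n(P_M)+C+\epsilon_n\le J_n(P)+C+3\epsilon_n.\qquad∎$$

By uniform continuity, B2 holds for sufficiently dense nodes. The Galerkin outputs of [3, Section 5] converge uniformly on $Q$ for each fixed $n$, so the error bound in B1 holds for sufficiently large $N=N(n)$. The difference penalty of [3, Section 6.1] satisfies B3 when its weights are bounded. All our upper bounds therefore apply to that scheme when it is refined sufficiently fast.

## 5 Abstract Parabolic Systems

Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple of real Hilbert spaces, complexified when needed. Consider the scalar-input system
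$$\dot x=\mathbf A(\mathbf q)x+\mathbf B(\mathbf q)u,\qquad x(0)=0,\qquad y=\mathbf C(\mathbf q)x,$$
where $\langle\mathbf A(\mathbf q)\psi_1,\psi_2\rangle=-a(\mathbf q;\psi_1,\psi_2)$, $\mathbf B(\mathbf q)\in V^*$, and $\mathbf C(\mathbf q)$ is a bounded functional on $V$. We assume A2 and the following, with constants $0<\underline a\le1\le\bar a$ and $\lambda\ge0$.

**C1. (Boundedness)** $|a(\mathbf q;\psi_1,\psi_2)|\le\bar a\|\psi_1\|_V\|\psi_2\|_V$.

**C2. (Coercivity)** $\operatorname{Re}a(\mathbf q;\psi,\psi)+\lambda|\psi|_H^2\ge\underline a\|\psi\|_V^2$.

**C3. (Continuity)** $a$, $\mathbf B$ and $\mathbf C$ are norm continuous in $\mathbf q$.

**C4. (Inputs)** The functions $u_1,\dots,u_m$ have bounded variation on $[0,T]$. The $i$th input is held at $u_i(t_k)$ on $[t_k,t_{k+1})$.

Let $R(t;\mathbf q)=\mathbf C\int_0^te^{s\mathbf A}\mathbf B\,ds$ be the step response. With the convention $u_i(t_{-1})=0$, the discrete-time outputs are
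$$y_{k,i}(\mathbf q)=\sum_{l=0}^{k-1}R(t_{k-l};\mathbf q)\big(u_i(t_l)-u_i(t_{l-1})\big).\tag{7}$$
By C4, the absolute values of the coefficients in (7) sum to at most $C$.

**Lemma 3.** *Let $\vartheta=c\,\underline a/\bar a$. Under C1 and C2, $R$ is holomorphic in the sector $|\arg t|<\vartheta/2$, and there*
$$|R(t)|\le C\|\mathbf B\|\,\|\mathbf C\|\,\bar a/\underline a^2\qquad\text{for }0<|t|\le4T.$$
*The constants depend only on $\lambda$, $T$ and the embedding $V\hookrightarrow H$.*

*Proof.* The form $a_\lambda=a+\lambda\langle\cdot,\cdot\rangle_H$ has norm at most $C_1\bar a$, with $C_1\ge1$. Take $\vartheta=\underline a/(2C_1\bar a)$. If $|\arg(z-\lambda)|\le\pi/2+\vartheta$, choose $|\theta|\le\vartheta$ with $\operatorname{Re}\big(e^{\mathrm i\theta}(z-\lambda)\big)\ge0$. Then
$$\operatorname{Re}\big[e^{\mathrm i\theta}\big(z|\psi|_H^2+a(\psi,\psi)\big)\big]\ge(\underline a-C_1\bar a\vartheta)\|\psi\|_V^2=\tfrac12\underline a\|\psi\|_V^2.$$
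By the Lax–Milgram lemma, $\|(z-\mathbf A)^{-1}\|_{V^*\to V}\le2/\underline a$. The contour representation of an analytic semigroup [20] gives
$$R(t)=\frac1{2\pi\mathrm i}\int e^{zt}\,\mathbf C(z-\mathbf A)^{-1}\mathbf B\,\frac{dz}z,\tag{8}$$
along $z=\lambda+|t|^{-1}+re^{\pm\mathrm i(\pi/2+\vartheta)}$, $r\ge0$. For $|\arg t|<\vartheta/2$ we have on this contour $|z|\ge c/|t|$ and
$$\operatorname{Re}(zt)\le\lambda|t|+1-r|t|\sin(\vartheta/2).$$
Integration in $r$ gives the bound. By Cauchy's theorem the contour can be held fixed locally in $t$, which gives holomorphy. ∎

Formula (8) and C3 also show that the outputs are continuous in $\mathbf q$.

### 5.1 The Prediction Error

The following bound does not depend on the dimension of $Q$. A similar squared logarithm occurs in the entropy of Laplace transforms [11].

**Theorem 4.** *Assume A1 with variance $\sigma^2<\infty$, A2 and C1–C4. For $n\ge2$, every least squares estimator satisfies*
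$$\sup_{P_0}E\,\|\bar y(\hat P_n)-\bar y(P_0)\|_n^2\le C(\log n)^2/n.$$

*Proof.* The function $\int R(\cdot;\mathbf q)\,d(\hat P_n-P_0)$ is holomorphic and bounded by $C$ in the truncated sector of Lemma 3. Consider the intervals $[2^j\tau,2^{j+1}\tau)$ with $1\le2^j\le n$. By scaling, each has a Bernstein ellipse of one fixed parameter greater than $1$ inside that region. On each interval, the function is therefore within $1/n$ of a polynomial of degree at most $C\log n$.

By (7), $\Delta$ is within $C/n$, entrywise, of a deterministic linear subspace of $\mathbb R^{mn}$ of dimension at most $C(\log n)^2$. Let $\Pi$ be the orthogonal projection onto it. Then
$$\langle e,\Delta\rangle_n\le\|\Pi e\|_n(\|\Delta\|_n+C/n)+C\bar e_n/n.$$
Now (5) gives $\|\Delta\|_n^2\le C\|\Pi e\|_n^2+C(1+\bar e_n)/n$, and $E\|\Pi e\|_n^2=\sigma^2\operatorname{rank}(\Pi)/(mn)$. ∎

### 5.2 A Minimax Lower Bound

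The distribution is much harder to estimate than the output. We show this for all systems with a random diffusivity, in the following sense.

**C5. (Random diffusivity)** $Q=[\alpha,\beta]$ with $0<\alpha<\beta$. The operators $\mathbf B,\mathbf C$ do not depend on $q$, and $a(q)=qa_1+a_0$ for bounded forms satisfying
$$a_1(\psi,\psi)\ge0,\qquad a_1(\psi,\psi)+|\psi|_H^2\ge c\|\psi\|_V^2,\qquad\operatorname{Re}a_0(\psi,\psi)\ge0.$$

Such a system is well posed for every $q$ in $\mathbb H=\{\operatorname{Re}q>0\}$, so we use a coordinate adapted to $[\alpha,\beta]\subset\mathbb H$. Let $\mathbf K(x)=\int_0^{\pi/2}(1-x^2\sin^2\theta)^{-1/2}d\theta$. Put $k'=\sqrt{1-\alpha^2/\beta^2}$, $K=\mathbf K(\alpha/\beta)$ and $K'=\mathbf K(k')$. With $\operatorname{dn}$ the Jacobi elliptic function of modulus $k'$, define
$$g(\varphi)=\beta\operatorname{dn}\frac{K'\varphi}\pi,\qquad L=\frac{\pi K}{K'},\qquad\ell=\frac{K'(\beta^2-\alpha^2)}{2\pi\beta}.\tag{9}$$
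Finally, set
$$C_*=2\ell L=\frac{\beta^2-\alpha^2}{\beta}K,\qquad r_n^\pm=C_*\,\frac{\log\log n\pm3\log\log\log n}{\log n}.\tag{10}$$

**Lemma 5.**

(a) *The function $g$ is even and $2\pi$-periodic, and maps the strip $|\operatorname{Im}\varphi|<L$ holomorphically onto $\mathbb H$. It decreases from $\beta$ to $\alpha$ on $[0,\pi]$. Moreover $\max_{\mathbb R}|g'|=\ell$, attained at a point $\varphi_*\in(0,\pi)$.*

(b) *For $j\ge0$ there is a holomorphic $F_j$ on $\mathbb H$ with $F_j(g(\varphi))=\cos j\varphi$ and $|F_j|\le e^{jL}$.*

(c) *If $|\operatorname{Im}\varphi|\le L-\epsilon$ with $\epsilon>0$, then $\operatorname{Re}g(\varphi)\ge c\epsilon$ and $|g(\varphi)|\le C/\epsilon$.*

*Proof.* By the classical mapping property of $\operatorname{dn}$ [1], $g$ maps the rectangle $0<\operatorname{Re}\varphi<\pi$, $0<\operatorname{Im}\varphi<L$ conformally onto the fourth quadrant. The left, bottom and right sides go to $(\beta,\infty)$, $[\alpha,\beta]$ and $(0,\alpha)$. Reflection gives the mapping statements in (a). The differential equation of $\operatorname{dn}$ reads
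$$g'^2=\Big(\frac{K'}{\pi\beta}\Big)^2(\beta^2-g^2)(g^2-\alpha^2).$$
On $\mathbb R$ the right side is largest when $g^2=(\alpha^2+\beta^2)/2$, where it equals $\ell^2$.

The cosine is real on the same three sides of the rectangle. Hence $\cos(jg^{-1})$ extends by reflection to $\mathbb H$. Since $|\cos j\varphi|\le e^{jL}$ in the strip, (b) follows.

A holomorphic $f$ on the unit disc with $\operatorname{Re}f>0$ and $f(0)>0$ satisfies
$$\operatorname{Re}f(z)\ge f(0)\frac{1-|z|}{1+|z|},\qquad|f(z)|\le f(0)\frac{1+|z|}{1-|z|}.$$
Applying this to $g$ on the disc of radius $L$ centered at $\operatorname{Re}\varphi$ proves (c). ∎

For a signed measure $\mu$ on $[\alpha,\beta]$, define the moments $c_j(\mu)=\int F_j\,d\mu$.

We will use the Remez inequality [21, Theorem 1.1]: *a trigonometric polynomial of degree at most $N$ that is bounded in modulus by $1$ outside an arc of length $2h<2\pi$ is bounded everywhere by $\mathcal T_{2N}(\sec(h/2))$.* Here $\mathcal T_{2N}$ is the Chebyshev polynomial of the first kind. For $h\le1$ this bound is at most $\exp(N(h+Ch^3))$.

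**Lemma 6.** *Fix $\gamma>0$ and put $h=(\log D-3\log\log D)/D$. For every large integer $D$ there are $P^\pm\in\mathcal P([\alpha,\beta])$ such that*
$$c_j(P^+)=c_j(P^-)\quad(0\le j\le D),\qquad\rho(\gamma P^+,\gamma P^-)\ge2\ell h-Ch^2.$$

*Proof.* Let $E_1=[0,\varphi_*-h]$, $E_2=[\varphi_*+h,\pi]$ and $\chi=\mathbf 1_{E_1}-\mathbf 1_{E_2}$. Let $p$ be a best uniform approximation to $\chi$ on $E_1\cup E_2$ by cosine polynomials of degree at most $D$, and let $\delta$ be its error. We claim that
$$\delta\ge\frac{c\,e^{-Dh}}{Dh}\ge\frac{c(\log D)^2}D.\tag{11}$$

We may assume $\delta\le1/2$. Put $J=\lceil Dh\rceil$, $d=h/J\le1/D$, $h'=h+d$ and
$$f(\varphi)=p(\varphi-d)-p(\varphi+d).$$
Then $f$ is an odd trigonometric polynomial, and $|f|\le2\delta$ at distance at least $h'$ from $\pm\varphi_*$ on the circle. The difference $p(\varphi_*-h)-p(\varphi_*+h)\ge1$ is a sum of $J$ values of $f$, so $\|f\|_\infty\ge1/J$. If $\|f\|_\infty\le2\delta$, then (11) follows. Otherwise $|f|$ attains its maximum within $h'$ of $\varphi_*$.

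Let $s=\lceil\sqrt D\rceil$ and $v(\varphi)=\cos^{2s}((\varphi-\varphi_*)/2)$. For large $D$, we have $v\ge1/2$ within $h'$ of $\varphi_*$ and $v\le e^{-c\sqrt D}$ within $h'$ of $-\varphi_*$. Apply the Remez inequality to $fv$, which has degree at most $D+s$, with the arc of half-length $h'$ about $\varphi_*$. Since $(D+s)(h'+Ch'^3)\le Dh+C$, we obtain
$$\tfrac12\|f\|_\infty\le Ce^{Dh}\max\big(2\delta,\ e^{-c\sqrt D}\|f\|_\infty\big).$$
Because $e^{Dh}\le D$, the maximum must equal $2\delta$ for large $D$. This proves (11).

By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $E_1\cup E_2$ with $\|\xi\|=1$ and $\int\chi\,d\xi=\delta$ that annihilates $\cos j\varphi$ for $0\le j\le D$. Its total mass is zero. Hence $2\xi^+$ and $2\xi^-$ are probability measures, and $2\xi(E_1)=\delta$. Let $P^\pm$ be their images under $g$. Their moments agree up to order $D$.

The sets $G=g(E_1)$ and $g(E_2)$ are at distance $\epsilon_0=2\ell h+O(h^2)$. For $\epsilon\le\epsilon_0$ we therefore have $P^+(G)=P^-(G^\epsilon)+\delta$. Thus $\rho(\gamma P^+,\gamma P^-)\ge\min(\epsilon_0,\gamma\delta)$. By (11) this minimum is $\epsilon_0$ for large $D$. ∎

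**Theorem 7.** *Assume C4 and C5, with i.i.d. $N(0,\sigma^2)$ errors, $\sigma>0$. Fix $\gamma>0$. For all large $n$, every estimator $\tilde\nu$ with values in the finite positive measures on $[\alpha,\beta]$ satisfies*
$$\sup_{P_0}E\,\rho(\tilde\nu,\gamma P_0)\ge r_n^--\frac C{\log n}.$$

*Proof.* For $q\in\mathbb H$, C1 and C2 hold with $\lambda=1$, $\bar a=C(1+|q|)$ and $\underline a=c\min(1,\operatorname{Re}q)$. By (7) and (8), each $y_{k,i}$ is holomorphic on $\mathbb H$. Lemmas 3 and 5(c) give
$$|y_{k,i}(g(\varphi))|\le C\epsilon^{-3}\qquad\text{for }|\operatorname{Im}\varphi|\le L-\epsilon.$$
So the $j$th cosine coefficient of $y_{k,i}\circ g$ is at most $C\epsilon^{-3}e^{-j(L-\epsilon)}$ in modulus.

Take $D=\lceil(\log n+(\log n)^{2/3})/(2L)\rceil$ and $\epsilon=1/D$, and take $P^\pm$ from Lemma 6. The terms with $j\le D$ cancel, and hence
$$|\bar y_{k,i}(P^+)-\bar y_{k,i}(P^-)|\le CD^3e^{-DL}\le\frac{C}{\sqrt n\,\log n}.$$
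By Pinsker's inequality, the two laws of the data are at total variation distance at most $C/\log n$. Integrating the triangle inequality against the minimum of their densities gives
$$E_{P^+}\rho(\tilde\nu,\gamma P^+)+E_{P^-}\rho(\tilde\nu,\gamma P^-)\ge(2\ell h-Ch^2)\Big(1-\frac C{\log n}\Big).$$
Finally, $\ell h=r_n^-+O(1/\log n)$ by (10). ∎

## 6 Application to the Transdermal Transport of Alcohol

Let $Q=[\alpha,\beta]\times[\gamma_0,\gamma_1]$ with $0<\alpha<\beta$ and $0<\gamma_0\le\gamma_1$, and assume C4. The system (1) has the form of Section 5, with $V=H^1(0,1)$, $H=L^2(0,1)$ and
$$a(\mathbf q;\psi_1,\psi_2)=q_1\int_0^1\psi_1'\overline{\psi_2'}+\psi_1(0)\overline{\psi_2(0)},\qquad\mathbf B=q_2\delta_1,\qquad\mathbf C\psi=\psi(0).$$
Assumptions C1–C3 hold, and C5 holds when $q_2$ is fixed. Recall that $\nu_P(E)=\int q_2\mathbf 1_E(q_1)\,dP$. A known gain can be normalized to $\gamma_0=\gamma_1=1$, and then $\nu_P$ is simply $P$.

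### 6.1 The Impulse Response and Identifiability

For $j\ge0$ put $b_j=2j+1$, and define a signed measure on $[0,\infty)$ by
$$\omega_j=(\delta_0-e^{-\xi}d\xi)*(\delta_0-2e^{-\xi}d\xi)^{*j}.$$
It has a unit atom at $0$, and $\|\omega_j\|\le2\cdot3^j$. For $\zeta>0$,
$$\int e^{-\zeta\xi}d\omega_j=\frac\zeta{\zeta+1}\Big(\frac{\zeta-1}{\zeta+1}\Big)^j,\qquad\int e^{-\zeta\xi}d|\omega_j|\le\Big(1+\frac1\zeta\Big)\Big(1+\frac2\zeta\Big)^j\le e^{b_j/\zeta}.\tag{12}$$

**Lemma 8.** *The step response of (1) is $R(t;\mathbf q)=q_2\int_0^t\kappa(s;q_1)\,ds$, where*
$$\kappa(t;q)=\frac2{\sqrt{\pi qt}}\sum_{j\ge0}\int\exp\Big(-\frac{(b_j+q\xi)^2}{4qt}\Big)\,d\omega_j(\xi).\tag{13}$$
*The function $\kappa$ and all its time derivatives vanish at $t=0$. There is a constant $A$ such that*
$$|\partial_t^l\kappa(t;q)|\le A^{l+1}(l!)^2\qquad(l\ge0,\ 0\le t\le T,\ \alpha\le q\le\beta).\tag{14}$$

*Proof.* Let $z>1$ and $\zeta=\sqrt{qz}$. Solving $zX=qX''$ with $qX'(0)=X(0)$ and $qX'(1)=1$ gives the transfer function for unit gain,
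$$X(0)=\frac1{\cosh(\zeta/q)+\zeta\sinh(\zeta/q)}=\frac2{\zeta+1}\sum_{j\ge0}\Big(\frac{\zeta-1}{\zeta+1}\Big)^je^{-b_j\zeta/q}.$$
For $x>0$ we have $\int_0^\infty e^{-zt}(\pi t)^{-1/2}e^{-x^2/(4t)}dt=z^{-1/2}e^{-x\sqrt z}$. So the Laplace transform of (13) is
$$\frac2\zeta\sum_je^{-b_j\zeta/q}\int e^{-\zeta\xi}d\omega_j=X(0).$$
Fubini's theorem applies by (12), because $\zeta/q>1/\zeta$. Uniqueness of Laplace transforms gives the formula for $R$.

For complex $t$ with $|\arg t|\le\pi/6$ and $0<|t|\le2T$, the series (13) is holomorphic and bounded by
$$C|t|^{-1/2}\sum_j3^je^{-b_j^2/(8\beta|t|)}\le Ce^{-c/|t|}.$$
Cauchy's estimate on the disc of radius $t/2$ about $t\in(0,T]$ gives $|\partial_t^l\kappa|\le C\,l!\,(2/t)^le^{-c/t}$. This tends to zero as $t\to0$. It also implies (14), since $t^{-l}e^{-c/t}\le l!\,c^{-l}$. ∎

For a signed measure $\mu$ on $[\alpha,\beta]$, define
$$\kappa_\mu(t)=\int\kappa(t;q)\,d\mu(q),\qquad f_{\mu,i}(t)=\int_0^t\kappa_\mu(t-s)u_i(s)\,ds,\qquad\Lambda_\mu(w)=\int q^{-1/2}e^{-w/q}d\mu(q).$$
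Write $f_\mu=(f_{\mu,i})_{i\le m}$. The held input differs from $u_i$ in $L^1$ by at most $\tau$ times the variation of $u_i$. Hence
$$|\bar y_{k,i}(P)-f_{\nu_P,i}(t_k)|\le C/n.\tag{15}$$
The functions $f_{\nu_P,i}$ are equicontinuous in $t$ and, for each $t$, continuous in $P$. So A3 holds with $\bar y_i(\cdot;P)=f_{\nu_P,i}$.

The next lemma removes the boundary reflections and the Robin corrections from (13) with no loss in the exponent.

**Lemma 9.** *Let $0<T_0\le\min(T,1/12)$ and $w_0=1/(4T_0)$. Then every signed measure $\mu$ on $[\alpha,\beta]$ satisfies*
$$\|\Lambda_\mu\|_*:=\sup_{w\ge w_0}w^2|\Lambda_\mu(w)|\le C\max_{[0,T_0]}|\kappa_\mu''|.$$

*Proof.* The left side is finite, because $\Lambda_\mu$ decays exponentially. For $s\ge0$ let $\mathcal B_s(v)=\sqrt{s/v}\,\mathrm J_1(2\sqrt{sv})$, where $\mathrm J_1$ is the Bessel function. Since $|\mathrm J_1(x)|\le|x|/2$, we have $|\mathcal B_s|\le s$. Termwise integration of the power series gives
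$$e^{-sq}=1-\int_0^\infty e^{-v/q}\mathcal B_s(v)\,dv.$$

Let $w=1/(4t)\ge w_0\ge3$. The exponent in (13) is $-b_j^2w/q-2b_jw\xi-w\xi^2q$. Therefore
$$\frac{\sqrt{\pi t}}2\kappa_\mu(t)=\sum_{j\ge0}\int e^{-2b_jw\xi}\Big[\Lambda_\mu(b_j^2w)-\int_0^\infty\mathcal B_{w\xi^2}(v)\,\Lambda_\mu(b_j^2w+v)\,dv\Big]d\omega_j(\xi).$$
Using $1+x^2\le e^x$ for $x\ge0$, the bracket is bounded in modulus by
$$\|\Lambda_\mu\|_*\Big(\frac1{b_j^4w^2}+\frac{w\xi^2}{b_j^2w}\Big)=\frac{\|\Lambda_\mu\|_*}{b_j^4w^2}\big(1+(b_jw\xi)^2\big)\le\frac{\|\Lambda_\mu\|_*}{b_j^4w^2}\,e^{b_jw\xi}.$$
The atom of $\omega_0$ at $0$ contributes exactly $\Lambda_\mu(w)$. For the remainder we use (12) with $\zeta=b_jw$, together with $\sum_jb_j^{-4}=\pi^4/96$. This gives
$$w^2\Big|\frac{\sqrt{\pi t}}2\kappa_\mu(t)-\Lambda_\mu(w)\Big|\le\Big(e^{1/3}\frac{\pi^4}{96}-1\Big)\|\Lambda_\mu\|_*\le\frac12\|\Lambda_\mu\|_*.$$
Consequently $\|\Lambda_\mu\|_*\le C\sup_{0<t\le T_0}t^{-3/2}|\kappa_\mu(t)|$. Since $\kappa_\mu(0)=\kappa_\mu'(0)=0$, Taylor's theorem completes the proof. ∎

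**Theorem 10.** *Suppose that some $u_i$ is not almost everywhere zero. Then*
$$\mathcal I(P_0)=\{P:\ \nu_P=\nu_{P_0}\}.$$
*Assumption A5 of [3] holds at $P_0$ if and only if $\int q_2\,dP_0\in\{\gamma_0,\gamma_1\}$.*

*Proof.* The mean output depends on $P$ only through $\nu_P$. Conversely, let $P\in\mathcal I(P_0)$ and $\mu=\nu_P-\nu_{P_0}$, so that $\kappa_\mu*u_i=0$ on $[0,T]$. By Titchmarsh's convolution theorem, $\kappa_\mu$ and $u_i$ vanish almost everywhere on initial intervals whose lengths sum to at least $T$. Thus $\kappa_\mu$ vanishes near $0$. By Lemma 9, $\Lambda_\mu$ vanishes on a half-line. Uniqueness of Laplace transforms gives $\mu=0$.

Let $\bar\gamma=\int q_2\,dP_0$, which is the mass of $\nu_{P_0}$. If $\bar\gamma$ is an endpoint of $[\gamma_0,\gamma_1]$, then $q_2=\bar\gamma$ almost surely under every $P\in\mathcal I(P_0)$, and $\nu_P$ determines $P$. Otherwise $\mathcal I(P_0)$ contains $(\nu_{P_0}/\bar\gamma)\otimes P'$ for each of the infinitely many laws $P'$ on $[\gamma_0,\gamma_1]$ with mean $\bar\gamma$. ∎

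### 6.2 Stability

For quantitative results we assume that one input has an onset of finite order.

**D1. (Onset)** There are an index $i_0$, an interval $[t_*,t_*+T_0]\subset[0,T]$ with $T_0>0$, an integer $r\ge0$ and $v\in C^{r+1}[0,T_0]$ with the following properties. The input $u_{i_0}$ vanishes on $[0,t_*)$, and $u_{i_0}(t_*+t)=v(t)$ for $0<t\le T_0$. Moreover $v^{(l)}(0)=0$ for $l<r$, and $v^{(r)}(0)\ne0$.

Every input that is polynomial on finitely many pieces and not almost everywhere zero satisfies D1. This includes piecewise constant and piecewise linear BrAC curves. We may take $T_0\le1/12$.

**Lemma 11.** *Fix $j\ge1$. For all large $n$ and all signed $\mu$ with $\|\mu\|\le2\gamma_1$,*
$$\max_i\|f_{\mu,i}\|_{C^j}\le(\log n)^C\big(\|f_\mu\|_n+1/n\big).$$

*Proof.* Write $f=f_{\mu,i}$. By Lemma 8, $f^{(l)}=\kappa_\mu^{(l)}*u_i$. After enlarging $A$, we have $|f^{(l)}|\le A^{l+1}(l!)^2$ for all $l$.

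Let $p=\lceil\log n\rceil$ and $\delta=1/(eAp)$. On an interval $I\subset[0,T]$ of length $\delta$, let $\Pi$ be the Taylor polynomial of $f$ of degree $p-1$ at the left endpoint. For $l\le j$,
$$|(f-\Pi)^{(l)}|\le\frac{A^{p+1}(p!)^2\delta^{p-l}}{(p-l)!}\le A(p/\delta)^le^{-p}\qquad\text{on }I.$$
The Markov and Nikolskii inequalities give
$$\max_I|\Pi^{(l)}|\le(2p^2/\delta)^l\,p\,\delta^{-1/2}\|\Pi\|_{L^2(I)}.$$
Together these yield $\|f\|_{C^j}\le(\log n)^C(\|f\|_{L^2(0,T)}+1/n)$. Comparing $f$ with its piecewise constant interpolant gives
$$\|f\|_{L^2(0,T)}\le C\|f_\mu\|_n+Cn^{-1}\|f\|_{C^1}.$$
For large $n$ the last term can be absorbed into the left side of the previous inequality. ∎

**Proposition 12.** *Assume D1. For all large $n$, all $j\ge0$ and all signed $\mu$ with $\|\mu\|\le2\gamma_1$,*
$$|c_j(\mu)|\le e^{jL+C\sqrt{\log n}}\big(\|f_\mu\|_n+1/n\big).$$

*Proof.* By D1 and Lemma 8, for $0\le t\le T_0$,
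$$f_{\mu,i_0}^{(r+3)}(t_*+t)=v^{(r)}(0)\,\kappa_\mu''(t)+\int_0^tv^{(r+1)}(t-s)\,\kappa_\mu''(s)\,ds.$$
Gronwall's inequality gives $\max_{[0,T_0]}|\kappa_\mu''|\le C\|f_{\mu,i_0}\|_{C^{r+3}}$. By Lemmas 9 and 11,
$$\|\Lambda_\mu\|_*\le(\log n)^C\big(\|f_\mu\|_n+1/n\big).\tag{16}$$

Put $\Psi(q)=q^{1/2}(1+1/q)e^{w_0/q}$ and $d\tilde\mu=d\mu/\Psi$. By Lemma 5(b), the function $\theta\mapsto F_j(1/\theta)/(1+\theta)$ lies in the Hardy space $H^2(\mathbb H)$. By the Paley–Wiener theorem it equals $\int_0^\infty e^{-\theta s}\phi_j(s)\,ds$, where
$$\|\phi_j\|_{L^2}^2\le\frac{e^{2jL}}{2\pi}\int_{\mathbb R}\frac{dy}{1+y^2}\le e^{2jL}.$$
Taking $\theta=1/q$ and using the Cauchy–Schwarz inequality, we get
$$|c_j(\tilde\mu)|=\Big|\int_0^\infty\phi_j(s)\,\Lambda_\mu(w_0+s)\,ds\Big|\le e^{jL}\|\Lambda_\mu\|_*.\tag{17}$$
We also have $|c_j(\tilde\mu)|\le C$, since $|F_j|\le1$ on $[\alpha,\beta]$.

It remains to remove the weight. Expand $\Psi(g(\varphi))=\sum_{l\in\mathbb Z}\Psi_le^{\mathrm il\varphi}$. Since $\Psi_l=\Psi_{-l}$,
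$$c_j(\mu)=\sum_{l\in\mathbb Z}\Psi_l\,c_{|j+l|}(\tilde\mu).$$
By Lemma 5(c), $|\Psi\circ g|\le e^{C/\epsilon}$ for $|\operatorname{Im}\varphi|\le L-\epsilon$. With $p=\lceil\log n\rceil$ and $\epsilon=p^{-1/2}\le L/2$, this gives
$$|\Psi_l|\le\exp\big(C\sqrt p-|l|L+|l|/\sqrt p\big).$$
By (17), the terms with $|l|\le2p/L$ contribute at most $e^{jL+C\sqrt p}\|\Lambda_\mu\|_*$. The others contribute at most
$$Ce^{C\sqrt p}\sum_{|l|>2p/L}e^{-|l|L/2}\le Ce^{C\sqrt p}/n.$$
Now apply (16). ∎

### 6.3 The Exact Minimax Risk

For a large integer $D$, put $h=(\log D+3\log\log D)/D$. Let $W$ be the probability density on $[-\pi,\pi]$ proportional to
$$W_0(z)=U_D\Big(\frac{\cos(z/2)}{\cos(h/2)}\Big)^2,$$
where $U_D$ is the Chebyshev polynomial of the second kind. This is the square of a kernel used in filter design [18]. Since $U_D^2$ is an even polynomial of degree $2D$, $W$ is an even trigonometric polynomial of degree $D$.

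Let $\varphi(q)\in[0,\pi]$ be the inverse of $g$ on $[\alpha,\beta]$, and define
$$(\mathcal S_D\mu)(E)=\iint\mathbf 1_E\big(g(\varphi(q)+z)\big)\,W(z)\,dz\,d\mu(q).$$
The operator $\mathcal S_D$ is linear and preserves positivity and total mass.

**Lemma 13.** *For all large $D$, every finite positive measure $\nu$ and every signed measure $\mu$ on $[\alpha,\beta]$ satisfy*
$$\rho(\mathcal S_D\nu,\nu)\le\ell h+\frac{C\|\nu\|}D,\qquad\|\mathcal S_D\mu\|\le2\sum_{j=0}^D|c_j(\mu)|.$$

*Proof.* For $|x|\le1$ we have $U_D(x)^2\le\min\big((D+1)^2,(1-x^2)^{-1}\big)$. For $2h\le z\le\pi$,
$$\cos^2\frac h2-\cos^2\frac z2=\sin\frac{z-h}2\,\sin\frac{z+h}2\ge cz^2.$$
Hence $\int_{h\le|z|\le\pi}W_0\le C(D^2h+1/h)\le CD^2h$.

Now let $|z|\le1/D$ and $d=(h-|z|)/2$. The addition formula gives $\cos(z/2)/\cos(h/2)\ge\sec d\ge\cosh d$. Since $U_D$ increases on $[1,\infty)$,
$$W_0(z)\ge\Big(\frac{\sinh((D+1)d)}{\sinh d}\Big)^2\ge\frac{ce^{Dh}}{h^2}.$$
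So $\int W_0\ge ce^{Dh}/(Dh^2)$, and
$$\int_{h\le|z|\le\pi}W\le C(Dh)^3e^{-Dh}\le C/D.$$
Because $g$ is $\ell$-Lipschitz on $\mathbb R$, the operator $\mathcal S_D$ moves all but $C\|\nu\|/D$ of the mass of $\nu$ by at most $\ell h$. This proves the first inequality.

Lift $\mu$ to a measure $\mu^\circ$ on the circle by splitting the mass at $q$ equally between $\pm\varphi(q)$. Then $\int e^{-\mathrm ij\varphi}d\mu^\circ=c_{|j|}(\mu)$. Since $g$ and $W$ are even, $\mathcal S_D\mu$ is the image of $\mu^\circ*W$ under $g$. The density of $\mu^\circ*W$ is
$$\frac1{2\pi}\sum_{|j|\le D}\widehat W_j\,c_{|j|}(\mu)\,e^{\mathrm ij\varphi},\qquad|\widehat W_j|\le1.$$
This proves the second inequality. ∎

We can now prove the main result. Recall $r_n^\pm$ from (10).

**Theorem 14.** *Consider the system (1) under C4 and D1, with errors that satisfy A1 and have finite variance. Let $\hat P_n$ be any least squares estimator, and put*
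$$\hat\nu_n=\nu_{\hat P_n},\qquad D_n=\Big\lfloor\frac{\log n-(\log n)^{2/3}}{2L}\Big\rfloor.$$

(a) *For all large $n$,*
$$\sup_{P_0}E\,\rho(\hat\nu_n,\nu_{P_0})\le2r_n^++\frac C{\log n},\qquad\sup_{P_0}E\,\rho(\mathcal S_{D_n}\hat\nu_n,\nu_{P_0})\le r_n^++\frac C{\log n}.$$

(b) *For every $P_0$, almost surely, the distances $\rho(\hat\nu_n,\nu_{P_0})$ and $\rho(\mathcal S_{D_n}\hat\nu_n,\nu_{P_0})$ obey the respective bounds in (a) for all large $n$.*

(c) *If the errors are $N(0,\sigma^2)$ with $\sigma>0$, then for all large $n$,*
$$\inf_{\tilde\nu}\sup_{P_0}E\,\rho(\tilde\nu,\nu_{P_0})\ge r_n^--\frac C{\log n},$$
*where the infimum is over all estimators. In particular, (2) holds.*

*Proof.* Put $\mu=\hat\nu_n-\nu_{P_0}$, so that $\|\mu\|\le2\gamma_1$. Put $\Xi_n=1+\bar e_n+S_n/\sqrt n$. By (5) and (15),
$$\|f_\mu\|_n^2\le4|\langle e,f_\mu\rangle_n|+C(1+\bar e_n)/n.$$
By (6) and Lemma 11,
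$$|\langle e,f_\mu\rangle_n|\le(\log n)^C\,\frac{S_n}n\,\big(\|f_\mu\|_n+1/n\big).$$
Solving the resulting quadratic inequality gives $\|f_\mu\|_n\le(\log n)^Cn^{-1/2}\,\Xi_n$.

Write $D=D_n$. Then $e^{DL}\le\sqrt n\,e^{-(\log n)^{2/3}/2}$. Proposition 12 and Lemma 13 now give
$$\|\mathcal S_D\mu\|\le\exp\Big(C\sqrt{\log n}-\tfrac12(\log n)^{2/3}\Big)\,\Xi_n\le\frac{\Xi_n}{(\log n)^2}$$
for all $n$ beyond a deterministic threshold that does not depend on $P_0$.

For this $D$ we have $\ell h=r_n^++O(1/\log n)$. By Lemma 13, $\rho(\mathcal S_D\nu,\nu)\le r_n^++C/\log n$ for both $\nu=\hat\nu_n$ and $\nu=\nu_{P_0}$. The triangle inequality yields
$$\rho(\mathcal S_D\hat\nu_n,\nu_{P_0})\le r_n^++\frac C{\log n}+\frac{\Xi_n}{(\log n)^2},\qquad\rho(\hat\nu_n,\nu_{P_0})\le2r_n^++\frac C{\log n}+\frac{\Xi_n}{(\log n)^2}.$$
Doob's maximal inequality gives $E\,\Xi_n\le C$, which proves (a). The strong law and the Hartman–Wintner law of the iterated logarithm give $\Xi_n=O(\sqrt{\log\log n})$ almost surely, which proves (b).

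For (c), restrict the supremum to laws $P\otimes\delta_{\gamma_1}$ with $P\in\mathcal P([\alpha,\beta])$. The restricted system satisfies C5, and the target is $\gamma_1P$. Apply Theorem 7. ∎

## 7 Discussion and Concluding Remarks

When the gain is known, Theorem 10 verifies the hypothesis left open in [3]. Theorem 14 then replaces the conclusion $\rho(\hat P_n,P_0)\to0$ by the optimal rate, together with the exact minimax constant. That constant depends only on the range of the diffusivity. The noise level, the horizon, the number of episodes and the inputs affect only lower order terms. By Theorem 7, no other parabolic system satisfying C4 and C5 on the same range has a smaller constant.

When the gain is random, the discrete-time outputs are linear in $q_2$. Any two laws with the same $\nu_P$ therefore generate identically distributed data. This applies in particular to the product Beta law simulated in [3]. Features of a fitted joint distribution beyond $\nu_P$ reflect the penalty or the algorithm and cannot be inferred from aggregate data. Prediction of the mean output is unaffected, and by Theorem 4 it converges at a nearly parametric rate.

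Some questions remain. We have not determined whether the factor of two for unsmoothed least squares can be reduced. The exact risk is established for $\alpha>0$ and inputs with an onset of finite order. For inputs that start infinitely flatly, Theorems 1 and 10 give consistency of $\hat\nu_n$ but no rate. Finally, (2) is a worst-case statement, and faster rates may hold over smooth or finitely supported classes of distributions.
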